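# Universal Local Geometry and the Exact Momentum Threshold of Non-convex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which landscapes occur inside the amplitude loss of real Gaussian phase retrieval away from the signal. We show that all those compatible with the form of the loss do occur. Take any function on $\mathbb R^k$ that equals $\frac12\|h\|^2$ minus a finite sum of convex ridge functions. If the sampling ratio $m/n$ is a large enough constant, then with high probability the loss contains a copy of this function at scale $n/m$, accurate in value and gradient on a full-dimensional ball. We use this to determine how much momentum the problem tolerates. For large $m/n$, the accelerated gradient flow with step size $\eta$ and momentum $\beta$ converges from every initial point when $\eta<2(1-\beta)$. Every stable tuning with $\eta>2(1-\beta)$ oscillates forever from a ball of initial points. In particular, the known momentum bound $1/2$ for the fast Griffin–Lim algorithm is sharp, even for noiseless Gaussian data.**

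## I. Introduction

Let $x\in\mathbb R^n$ be a unit vector that is observed through
$$y_i=|a_i^\top x|,\qquad i\in[m],$$
where the $a_i$ are independent standard Gaussian vectors. A standard way to estimate $\pm x$ is to solve
$$\textbf{(P)}\qquad \min_{z\in\mathbb R^n}\ \ell(z):=\frac1{2m}\sum_{i=1}^m\big(|a_i^\top z|-y_i\big)^2 .$$
Put $H=\frac1m\sum_i a_ia_i^\top$ and $L=\|H\|$. The loss and its gradient operator are
$$\ell(z)=\tfrac12z^\top Hz-\frac1m\sum_i y_i|a_i^\top z|+\ell(0),\qquad \nabla\ell(z)=Hz-\frac1m\sum_i y_i\operatorname{sgn}(a_i^\top z)\,a_i. \tag{1}$$

Zhou, Zhang and Liang [1] gave four quadratic inequalities for **(P)**. Three of them are confined to a neighborhood of $\pm x$. The only global one is
$$\ell(z_1)\le \ell(z_2)+\langle\nabla\ell(z_2),z_1-z_2\rangle+\tfrac L2\|z_1-z_2\|^2, \tag{2}$$
and it follows from eq. (1) for arbitrary measurement vectors. They then added Nesterov's momentum to the gradient flow. Their convergence bound has an error term that accumulates the non-convexity met along the trajectory.

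This suggests two questions. Away from the signal, does Gaussianity impose any restriction on the fine geometry of $\ell$ beyond the form (1)? And how much momentum can be used before the non-convexity prevents convergence altogether?

### A. Our Contributions

We answer the first question in the negative. Every fixed-dimensional landscape of the form (1), normalized by $H=I$, appears in miniature inside the Gaussian loss once $m/n$ is a large constant (Theorem 1). So does a positive multiple of every smooth function (Corollary 1).

We then answer the second question. The accelerated gradient flow converges on every instance and from every initial point if $\eta L<2(1-\beta)$ (Theorem 2). Gaussian instances already attain this bound (Theorem 3 and Corollary 2). The obstruction applies to a general class of momentum schemes started from rest, including heavy ball, fast Griffin–Lim, and schedules with $\beta_t\to1$. Theorems 1 and 3 are the main results.

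### B. Related Work

Local linear convergence for **(P)** is proved in [2], and local guarantees with momentum appear in [1], [3], [4]. The fast Griffin–Lim algorithm was introduced in [5]. Nenov, Nguyen, Balazs and Boţ [6] proved a global convergence guarantee for momentum below $1/2$, and noted that their conditions do not cover all parameters that converge in simulations. Theorem 2 is a modest variant of their descent argument. Xu et al. [7] use $\eta=1/L$ and $\beta_t\to1$ without a convergence proof. For heavy ball on smooth functions, the sufficient condition $\eta L<2(1-\beta)$ is classical [8].

Cycles of heavy ball on specially built strongly convex functions appear in [9], [10]. We borrow the use of roots of unity from Goujaud, Taylor and Dieuleveut [10]. The comparison of a phase lag with half a step also appears in [11]. By contrast, every stable tuning of Nesterov's method converges on smooth strongly convex functions [12]. These works range over a class of objectives, whereas our objective is drawn at random.

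On the geometric side, Wang, Díaz and Jiang [13] show that the $\ell_1$ intensity loss has spurious local minimizers near its population saddles, with probability bounded away from zero in fixed dimension. Critical points of smooth phase retrieval losses are counted in [14]. Theorem 1 prescribes the whole surrounding landscape, with probability tending to one in the proportional regime. A statement of a similar kind for deep networks is derived in [15] from universal approximation, which is not available here. Our proof combines planting [16] with Frieze's idea of boosting a second moment bound by concentration [17].

### C. Organization and Notations

Section II describes the local geometry and Section III treats the algorithms. Section IV concludes. The theorems are proved in the appendices.

The matrix with rows $a_i^\top$ is $A$, and $\odot$ is the entrywise product. The right derivative of a convex function $\varphi$ is $\varphi'$. The value $\operatorname{sgn}(0)$ may be any fixed number in $[-1,1]$. We let $n\to\infty$ with $m/n\to\alpha$, a constant, and "w.h.p." means with probability tending to one. We use the standard fact that $\|H-I\|\le3/\sqrt\alpha$ w.h.p. when $\alpha>1$.

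## II. Universal Local Geometry of Phase Retrieval

We first name the landscapes that eq. (1) allows.

**Definition 1.** *A* pattern *is a function*
$$f(h)=\tfrac12\|h\|^2-\sum_{j=1}^J\varphi_j(v_j^\top h),$$
*where $v_j\in\mathbb R^k$ and each $\varphi_j:\mathbb R\to\mathbb R$ is convex. For $\epsilon>0$, let $\partial_\epsilon f(h)$ be the set of vectors within distance $\epsilon$ of some $h-\sum_js_jv_j$ with*
$$\varphi_j'(v_j^\top h-\epsilon)\le s_j\le\varphi_j'(v_j^\top h+\epsilon).$$

We identify $\mathbb R^k$ with a deterministic subspace $V\subset x^\perp$. The same formulas then define $f$ and $\partial_\epsilon f$ on $\mathbb R^n$, and $f$ has unit curvature in the directions orthogonal to $V$. Away from the kinks of $f$, the set $\partial_\epsilon f(h)$ shrinks to $\nabla f(h)$ as $\epsilon\to0$.

**Theorem 1.** *For every pattern $f$ and all $R,\epsilon>0$, there are $K,\alpha_0>0$ with the following property. Let $\alpha\ge\alpha_0$ and $d=K/\alpha$. Then w.h.p. there is a point $z^*\perp x$ with $\big|\|z^*\|-\frac2\pi\big|\le\epsilon$ such that, for all $h\in\mathbb R^n$ with $\|h\|\le R$,*
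$$d^{-1}\nabla\ell(z^*+dh)\in\partial_\epsilon f(h), \tag{3}$$
$$\big|d^{-2}[\ell(z^*+dh)-\ell(z^*)]-[f(h)-f(0)]\big|\le\epsilon. \tag{4}$$

The scale $d$ does not shrink with the dimension, and the approximation holds in all $n$ directions. Both facts matter for the algorithms.

The class of patterns cannot be enlarged, except by taking limits. Indeed, by eq. (1), for any $z^*$ and $d$ the restriction of $h\mapsto d^{-2}\ell(z^*+dh)$ to $V$ differs from a pattern by $\frac12h^\top(H-I)h$. This difference vanishes as $\alpha\to\infty$. The class is nevertheless very rich.

**Corollary 1.** *Let $\Phi\in C^\infty(\mathbb R^k)$ and $R>0$. There is $\theta>0$ such that, for every $\epsilon>0$, Theorem 1 holds for*
$$f(h)=\theta\,\Phi(P_Vh)+\tfrac12\|P_{V^\perp}h\|^2,$$
*with eq. (3) replaced by $\|d^{-1}\nabla\ell(z^*+dh)-\nabla f(h)\|\le\epsilon$.*

*Proof.* Modify $\Phi$ outside the ball so that it is smooth and periodic. Then $\Phi(h)=\sum_jc_j\cos(v_j^\top h+o_j)$ with $c_j\ge0$. The series converges in $C^1$, and we can choose $\theta$ with $\theta\sum_jc_j\|v_j\|^2\le1$. For a partial sum $\Phi_J$ and $h\in V$,
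$$\tfrac12\|h\|^2-\theta\Phi_J(h)=\theta\sum_{j\le J}c_j\big[\tfrac12(v_j^\top h)^2-\cos(v_j^\top h+o_j)\big]+\tfrac12h^\top\Big(I-\theta\sum_{j\le J}c_jv_jv_j^\top\Big)h .$$
The right hand side is a finite sum of smooth convex ridge functions. Apply Theorem 1 with large $J$ and a smaller $\epsilon$. ∎

The heuristic behind Theorem 1 is a count. At a typical point of the sphere $\{z\perp x:\|z\|=2/\pi\}$, the gradient has norm of order $\alpha^{-1/2}$. The sphere contains about $\alpha^n$ cells of diameter $1/\alpha$, and in about $\alpha^{n/2}$ of them the gradient is only of order $1/\alpha$. Prescribing the $O(n)$ hyperplanes $a_i^\top z=0$ that pass near a cell costs a factor $e^{-Cn}$, where $C$ does not depend on $\alpha$. For large $\alpha$, any arrangement can therefore be afforded. Appendix I gives the proof.

## III. Accelerated Gradient Flows and the Momentum Threshold

We consider the accelerated flow of [1] with an arbitrary initial point.

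---
**Algorithm 1** Accelerated gradient flow

**Initialization:** any $z_0=w_0\in\mathbb R^n$.

**Gradient loop:** for $t=0,1,\dots$ do
$$z_{t+1}=w_t-\eta\nabla\ell(w_t),\qquad w_{t+1}=z_{t+1}+\beta(z_{t+1}-z_t).$$

---

Replacing $\eta\nabla\ell$ by $H^{-1}\nabla\ell$ gives the fast Griffin–Lim algorithm. Equivalently, it is Algorithm 1 for the matrix $AH^{-1/2}$, with $\eta=L=1$.

**Theorem 2.** *Let $A$ be any real matrix of full column rank and let $y\ge0$. Suppose $0\le\beta<1$ and $0<\eta L\le2(1-\beta)$, with strict inequality if $\beta=0$. Then, from every initial point, $(z_t,\ell(z_t))$ converges linearly to $(z_\infty,\ell(z_\infty))$, where $z_\infty$ is a Clarke critical point of $\ell$.*

The step size restriction comes from eq. (2) alone, so one might expect it to be pessimistic for random data. We show that it is not, and that other forms of momentum meet the same obstruction.

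**Definition 2.** *A* momentum scheme *is an iteration*
$$w_{t+1}=\sum_{j=0}^{\min(t,j_0)}\big[\mu_{t,j}\,w_{t-j}-\eta_{t,j}\nabla\ell(w_{t-j})\big]$$
*whose real coefficients do not depend on the instance and satisfy $\sum_j\mu_{t,j}=1$, $\eta_{t,0}\ne0$, $\mu_{t,j}\to\mu_j$ and $\eta_{t,j}\to\eta_j$. Put*
$$P(\zeta)=1-\sum_j\mu_j\zeta^{j+1},\qquad Q(\zeta)=\sum_j\eta_j\zeta^{j+1}.$$
*The scheme is* stable *if $P+Q$ has no zero in $|\zeta|\le1$. Its* friction *is then $\gamma=-P'(1)/Q(1)$.*

Stability says that the limiting recursion converges linearly on $\frac12\|h\|^2$. For the sequence $w_t$ of Algorithm 1,
$$P=(1-\zeta)(1-\beta\zeta),\qquad Q=\eta\zeta(1+\beta-\beta\zeta),\qquad \gamma=\frac{1-\beta}{\eta}.$$
For $\beta\in[0,1]$, this scheme is stable exactly when $0<\eta<1+\frac1{1+2\beta}$. Heavy ball has the same $P$, with $Q=\eta\zeta$, and hence the same friction.

**Theorem 3.** *For every stable momentum scheme with $|\gamma|<\frac12$, there are $c,C,\alpha_0>0$ such that the following holds w.h.p. when $\alpha\ge\alpha_0$. There is a ball of radius $c/\alpha$ in $\mathbb R^n$ such that every $w_0$ in this ball gives*
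$$\liminf_{t\to\infty}\|w_{t+1}-w_t\|\ge\frac c\alpha,\qquad \liminf_{t\to\infty}\|\nabla\ell(w_t)\|\ge\frac c\alpha,\qquad \sup_t|x^\top w_t|\le\frac C\alpha .$$
*The same holds if the scheme uses $L^{-1}\nabla\ell$ or $H^{-1}\nabla\ell$ in place of $\nabla\ell$.*

Since $|L-1|\le3/\sqrt\alpha$ w.h.p., Theorems 2 and 3 match.

**Corollary 2.** *Fix the parameters in any one of the following statements. For every sufficiently large $\alpha$, that statement holds w.h.p.*

1. *Let $0\le\beta<1$, $0<\eta<1+\frac1{1+2\beta}$ and $\eta\ne2(1-\beta)$. Algorithm 1 converges from every initial point if and only if $\eta<2(1-\beta)$.*
2. *Let $0\le\beta<1$. Algorithm 1 with $\eta=1/L$ converges from every initial point if and only if $\beta\le\frac12$. The same is true of fast Griffin–Lim.*
3. *With $\eta=1/L$ and a schedule $\beta_t\in[0,1]$ tending to $1$, Algorithm 1 fails to converge from a ball of initial points.*

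Real data and a real initial point keep the complex versions of these algorithms real. Hence the bound $1/2$ in [6, Corollary V.8] cannot be raised, and the method of [7] has no convergence guarantee covering all initial points. The value $\beta=0.4$ chosen empirically in [1] is on the convergent side for every $\eta\le1.2/L$.

These orbits also show how the non-convexity measure of [1] can persist. Along the iterates, that measure is
$$e_t=\ell(w_t)-\ell(z_t)-\langle\nabla\ell(w_t),w_t-z_t\rangle .$$
For $\eta\le1/L$, eq. (2) gives
$$\ell(z_{t+1})+\tfrac1{2\eta}\|z_{t+1}-z_t\|^2\le\ell(z_t)+\tfrac{\beta^2}{2\eta}\|z_t-z_{t-1}\|^2+e_t .$$
Summing over $t$ with $\beta<1$ shows that, on the orbits of Theorem 3, the long-run average of $e_t$ is at least a constant times $\alpha^{-2}$.

## IV. Conclusion

At scale $n/m$, the Gaussian amplitude loss realizes every landscape that its form permits. As a result, the worst-case momentum threshold is also the threshold for Gaussian data at large sampling ratios. The required ratio $\alpha_0$ depends on the pattern or the scheme, and we have not tried to make it small. The trapped orbits are nearly orthogonal to $x$, so they do not conflict with guarantees under spectral initialization. We do not claim that a random initial point is likely to find them.

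## Appendix I: Proof of Theorem 1

### A. Reduction to Homogeneous Patterns

Integrate eq. (3) along the segment from $0$ to $h$. This bounds the left hand side of eq. (4) by
$$R\epsilon+\sum_j\int_{|s|\le R\|v_j\|}\big[\varphi_j'(s+\epsilon)-\varphi_j'(s-\epsilon)\big]\,ds=O(\epsilon).$$
It therefore suffices to prove eq. (3) for every $\epsilon$.

On a compact interval, $\theta\lfloor\varphi_j'/\theta\rfloor$ is a nondecreasing step function within $\theta$ of $\varphi_j'$. It is the right derivative of a finite positive combination of functions $|s+o|$, where a constant slope is represented by a kink outside the interval. Taking $\theta$ small and then decreasing $\epsilon$, we may assume
$$f(h)=\tfrac12\|h\|^2-\sum_j|v_j^\top h+o_j|.$$

Let $e$ be a unit vector orthogonal to $x$ and $V$, and put
$$\hat f(h)=\tfrac12\|h\|^2-|Me^\top h|-\sum_j\big|(v_j+o_je/M)^\top h\big|.$$
For large $M$ and $\|h\|\le R$, we have $\partial_{\epsilon/2}\hat f(Me+h)\subset\partial_\epsilon f(h)$. Indeed, the two terms $Me$ in the gradient cancel, and all other changes are $O(1/M)$. A copy of $\hat f$ of radius $M+R$ at $z^*$ thus gives a copy of $f$ at $z^*+dMe$. From now on we assume
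$$f(h)=\tfrac12\|h\|^2-\sum_{j=1}^J|v_j^\top h|,\qquad J\ge1 .$$

### B. A Planted Law

We choose large constants $\Lambda,T,K,\alpha$ in this order, with $K\ge\Lambda$. In particular, $d=K/\alpha$ is as small as needed given $\Lambda,T,K$. Constants $C$ depend only on $f,R,\epsilon$. Constants $C_T,c_T$ may also depend on $\Lambda,T$, but not on $K,\alpha$.

Let $\rho=2/\pi$. Let $W$ be the orthogonal complement of $x$ and $V$, of dimension $N=n-k-1$. For a unit vector $\sigma\in W$ and $s\in[-1,1]^m$, put
$$\Gamma(A,\sigma,s)=\frac1{md}A^\top\big(\rho A\sigma-|Ax|\odot s\big).$$
For $z=\rho\sigma+dh$ we then have
$$d^{-1}\nabla\ell(z)=Hh+\Gamma(A,\sigma,\operatorname{sgn}(Az)). \tag{5}$$

Call $A$ *good at* $\sigma$ if
$$h+\Gamma(A,\sigma,s)\in\partial_{\epsilon/2}f(h)$$
for all $\|h\|\le R$ and all $s\in[-1,1]^m$ that satisfy $s_i=\operatorname{sgn}(a_i^\top z)$ whenever $|a_i^\top z|>d$. The freedom in $s$ will make this property stable under small changes of $A$.

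Decompose each row orthogonally as
$$a_i=\xi_ix+b_i+u_i\sigma+g_i,\qquad b_i\in V,\quad g_i\in W\cap\sigma^\perp .$$
Let $G$ have rows $g_i^\top$, and set
$$\tau_i=\rho|u_i|/d,\qquad \psi_i=\rho u_i-|\xi_i|\operatorname{sgn}(u_i).$$
We drop the index for a generic row, and write $\boldsymbol\psi=(\psi_i)_{i\le m}$. Under the Gaussian law,
$$\mathbb E\,\psi u=0,\qquad \nu:=\mathbb E\,\psi^2=1-4/\pi^2 .$$

Define disjoint sets $E_1,\dots,E_J$ and a function $p$ by
$$E_j=\Big\{(\xi,b):\ \tfrac{j-1}{J\Lambda}\le\xi-1<\tfrac j{J\Lambda},\ \ \|b-\Lambda v_j\|\le1\Big\},\qquad p(\xi,b)=\frac d\Lambda\sum_j\frac{\mathbf 1_{E_j}}{\mathbb P(E_j)} .$$
Then put
$$F(\xi,b,u)=\begin{cases}p/\mathbb P(\tau\le1),&\tau\le1,\\ 0,&1<\tau\le T,\\ \big(\mathbb P(\tau\le2T)-p\big)/\mathbb P(T<\tau\le2T),&T<\tau\le2T,\\ 1,&\tau>2T.\end{cases}$$
This density clears a slab of hyperplanes around $\rho\sigma$ and inserts the desired ones at its center. It is even in $u$, and $\mathbb E[F\mid\xi,b]=1$.

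Take $T\ge\max(3,\max_j1/\mathbb P(E_j))$. Since $\mathbb P(\tau\le s)\sim\sqrt{\pi/2}\,sd$ as $d\to0$, we have $0\le F\le T$ everywhere, and $F\le3$ on $\{\tau>T\}$.

Let $\mathbb Q_\sigma$ have the following density with respect to the Gaussian law of $A$:
$$X_\sigma=\prod_{i=1}^mF(\xi_i,b_i,u_i)\cdot\Big(1+\frac{\|\boldsymbol\psi\|^2}n\Big)^{\frac{N-1}2}\exp\Big(-\frac{\|G^\top\boldsymbol\psi\|^2}{2n}\Big).$$
This is a probability law. Under it, the triples $(\xi_i,b_i,u_i)$ are i.i.d. with relative density $F$. Given the triples, the $N-1$ columns of $G$ are independent $\mathcal N\big(0,(I+\boldsymbol\psi\boldsymbol\psi^\top/n)^{-1}\big)$ vectors.

**Lemma 1.** $\mathbb Q_\sigma(A\text{ is good at }\sigma)\to1$.

*Proof.* All estimates below hold with $\mathbb Q_\sigma$-probability tending to one, uniformly in $h$ and $s$. Note that $n/(md)\to1/K$. The rows split into the sets
$$S_j=\{i:\tau_i\le1,\ (\xi_i,b_i)\in E_j\},\qquad U=\{i:\tau_i>T\},$$
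and $|S_j|=(1+o(1))\,md/\Lambda$. Write
$$\Gamma=\frac1{md}\sum_i\psi_ia_i+\frac1{md}\sum_iy_i(\operatorname{sgn}u_i-s_i)\,a_i. \tag{6}$$

*Step 1: the first sum.* Conditionally on the triples, the coordinates of $G^\top\boldsymbol\psi$ are independent centered Gaussians of variance at most $n$. Hence $\|G^\top\boldsymbol\psi\|\le2n$.

The other $k+2$ components of the sum obey the law of large numbers. The means of $\psi\xi$ and $\psi b$ vanish by parity, and
$$|\mathbb E\,F\psi u|=|\mathbb E\,(F-1)\psi u|\le C_Td^2 .$$
So the first sum in eq. (6) has norm at most $C/K+C_Td$.

*Step 2: the rows in $U$.* For $\|e\|\le1$, put
$$\lambda_i=\tau_i/(4R),\qquad r_i(e)=(|a_i^\top e|-\lambda_i)_+ .$$
If $i\in U$ and $s_i\ne\operatorname{sgn}u_i$, then $|a_i^\top h|\ge\tau_i-1\ge\tau_i/2$, so $r_i(h/R)\ge\lambda_i$. For such $i$,
$$y_i|a_i^\top e|\le(\lambda_i+r_i(x))(\lambda_i+r_i(e))\le2r_i(h/R)^2+r_i(x)^2+r_i(e)^2 .$$
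The contribution of $U$ to the second sum in eq. (6) therefore has norm at most
$$\frac8{md}\sup_{\|e\|\le1}\sum_{i\in U}r_i(e)^2 .$$
For small $d$ we have $|u_i|\le\lambda_i/4$, and hence
$$\sum_{i\in U}r_i(e)^2\le2\sum_{i\in U}\big(\|(\xi_i,b_i)\|-\tfrac{\lambda_i}4\big)_+^2+2\Phi(e),\qquad \Phi(e):=\sum_{i\in U}\big(|g_i^\top e|-\tfrac{\lambda_i}2\big)_+^2 .$$

The function $\Phi$ is convex, and the unit ball lies in the convex hull of at most $5^n$ vectors of norm $2$. For each such vector $e$, the conditional law of $Ge$ is centered Gaussian with covariance at most $4I$. Let $Z$ be standard normal. Jensen's inequality compares $Ge$ with an $\mathcal N(0,4I)$ vector and gives, conditionally on the triples,
$$\mathbb E\,e^{\Phi(e)/16}\le\prod_{i\in U}\Big(1+\mathbb E\big[e^{Z^2/4}\mathbf 1_{\{|Z|>\lambda_i/4\}}\big]\Big)\le\exp\Big(\sqrt2\sum_{i\in U}e^{-\lambda_i^2/64}\Big).$$
By Markov's inequality and a union bound,
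$$\sup_{\|e\|\le1}\Phi(e)\le32n+16\sqrt2\sum_{i\in U}e^{-\lambda_i^2/64}.$$

On $\{\tau>T\}$, the planted law of $(\xi,b,\tau)$ is at most $4d$ times the product of Gaussian measure and Lebesgue measure. By the law of large numbers, $U$ contributes at most $C(1/K+\delta(T))$, where
$$\delta(T)=\int_T^\infty\Big[e^{-(\tau/4R)^2/64}+\mathbb E\big(\|(\xi,b)\|-\tfrac\tau{16R}\big)_+^2\Big]\,\mathrm d\tau .$$
This quantity tends to $0$ as $T\to\infty$.

*Step 3: the rows in $S=\bigcup_jS_j$.* For $i\in S_j$, write $a_i=\Lambda v_j+a_i'$. Then $\|a_i'-g_i\|\le3$. The usual norm bound for Gaussian matrices shows that the matrix $A'$ with rows $a_i'$, $i\in S$, satisfies
$$\|A'\|^2\le C(n+|S|)\le Cmd/\Lambda .$$
Since $y_i\le2$ on $S$, the vectors $a_i'$ contribute at most $4\|A'\|\sqrt{|S|}/(md)\le C/\Lambda$ to the second sum in eq. (6).

By parity, $\frac\Lambda{md}\sum_{i\in S_j}y_i\operatorname{sgn}u_i\to0$. Also $|y_i-1|\le1/\Lambda$ on $S$. So the vectors $\Lambda v_j$ contribute $-\sum_j\bar s_jv_j$ up to an error $C/\Lambda$, where $\bar s_j\in[-1,1]$ is the average of $s_i$ over $S_j$.

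If $|v_j^\top h|<\epsilon/2$, any coefficient in $[-1,1]$ is allowed in $\partial_{\epsilon/2}f(h)$. Otherwise, a row $i\in S_j$ with $s_i\ne\operatorname{sgn}(v_j^\top h)$ must satisfy
$$|h^\top a_i'|\ge\Lambda\epsilon/2-2\ge\Lambda\epsilon/4 .$$
There are at most $16R^2\|A'\|^2/(\Lambda\epsilon)^2\le C|S_j|/\Lambda^2$ such rows. Thus $\bar s_j$ is within $C/\Lambda^2$ of $\operatorname{sgn}(v_j^\top h)$.

The total error is at most $C(1/\Lambda+\delta(T)+1/K)+C_Td$. With our order of constants, this is less than $\epsilon/2$. ∎

### C. The Second Moment

Let $\delta_0\le1/32$ be the positive absolute constant chosen below. Define
$$Y_\sigma=X_\sigma\mathbf 1_{\{|\,\|\boldsymbol\psi\|^2/m-\nu\,|\le\delta_0\nu\}},\qquad Y=\int Y_\sigma\,\mathrm d\sigma,$$
where $\mathrm d\sigma$ is the uniform probability measure on the unit sphere of $W$. Since $\mathbb E\,F\psi^2\to\nu$ as $d\to0$, the event in the indicator has $\mathbb Q_\sigma$-probability tending to one.

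**Lemma 2.** *For large $\alpha$, $\mathbb E\,Y^2=O(\sqrt n)$ as $n\to\infty$.*

*Proof.* Take $\sigma,\sigma'$ with overlap $q$, and use primes for quantities attached to $\sigma'$. Since $Y_{-\sigma}=Y_\sigma$, we may assume $0\le q<1$. Put
$$\theta=\sqrt{1-q^2},\qquad Z_q=\mathbb E\,FF',\qquad r=\frac{\langle\boldsymbol\psi,\boldsymbol\psi'\rangle}{\sqrt{(n+\|\boldsymbol\psi\|^2)(n+\|\boldsymbol\psi'\|^2)}} .$$
Let $\mathbb P_q$ be the law under which the $(\xi_i,b_i,u_i,u_i')$ are i.i.d. with relative density $FF'/Z_q$. Let $\mathcal T$ be the event that both truncations hold. On $\mathcal T$ we have $\|\boldsymbol\psi\|^2,\|\boldsymbol\psi'\|^2\le m$, and hence
$$1-r^2\ge1/(2\alpha). \tag{7}$$

In the two exponential factors of $X_\sigma X_{\sigma'}$, keep only the $N-2$ coordinates orthogonal to both $\sigma$ and $\sigma'$. This increases the product. Integrating out these coordinates gives
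$$\Big[\Big(1+\frac{\|\boldsymbol\psi\|^2}n\Big)\Big(1+\frac{\|\boldsymbol\psi'\|^2}n\Big)(1-r^2)\Big]^{-\frac{N-2}2}.$$
Put $\bar n=(N-3)/2$, which lies in $[n/3,n/2]$ for large $n$. Using eq. (7), we obtain
$$\mathbb E\,Y_\sigma Y_{\sigma'}\le(2\alpha)^{3/2}Z_q^m\,\mathbb E_q\big[(1-r^2)^{-\bar n}\mathbf 1_{\mathcal T}\big].$$
The overlap has density at most $\sqrt n\,(1-q^2)^{\bar n}$. It therefore suffices to prove
$$I_q:=Z_q^m\,\mathbb E_q\Big[\Big(\frac{1-q^2}{1-r^2}\Big)^{\bar n}\mathbf 1_{\mathcal T}\Big]\le4\qquad\text{for all }q\in[0,1).$$

Expand $F$ in Hermite polynomials of $u$. Since $F$ is even with conditional mean one, $Z_q=1+\sum_{j\ge1}f_jq^{2j}$ with $f_j\ge0$. Moreover, $F-1$ is bounded by $T$ and supported on $\{\tau\le2T\}$, and $u'$ has conditional variance $\theta^2$ given $u$. Therefore
$$0\le Z_q-1=\mathbb E\,(F-1)(F'-1)\le C_T\,d\min(1,d/\theta). \tag{8}$$

*Case 1: $\theta\le\alpha^{-3/4}$.* By eqs. (7) and (8), for large $\alpha$,
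$$I_q\le e^{C_TKn}\,(2\alpha^{-1/2})^{n/3}\le1 .$$

*Case 2: $\alpha^{-3/4}<\theta\le\theta_0$,* where $\theta_0\le1/2$ is an absolute constant fixed in this step. Here eq. (8) gives
$$Z_q^m\le\exp(C_TK^2\alpha^{-1/4}n)\le2^{\bar n}.$$
Consider the rows with $y_i\ge2$, $|u_i|,|u_i'|\le1$ and $\tau_i,\tau_i'>2T$. On these rows $FF'=1$ and $|\psi_i|\ge1$, and $\psi_i\psi_i'$ has the sign of $u_iu_i'$.

Under the Gaussian law, each of the two signs occurs on such a row with probability at least $c'\theta-C_Td$, where $c'$ is absolute. Also $Z_q\le2$, and $d/\theta\le K\alpha^{-1/4}$ is small. By Chernoff's bound there is an absolute $c>0$ such that, outside an event of $\mathbb P_q$-probability $2e^{-c\theta m}$, at least $c\theta m$ rows of each sign occur.

In that event, $\|\boldsymbol\psi-s\boldsymbol\psi'\|^2\ge c\theta m$ for every real $s$. On $\mathcal T$ this implies
$$1-r^2\ge\min_s\|\boldsymbol\psi-s\boldsymbol\psi'\|^2/\|\boldsymbol\psi\|^2\ge c\theta .$$
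Take $\theta_0=\min(c,1)/2$. Since $\theta m\ge\alpha^{1/4}n/2$, for large $\alpha$ we get
$$I_q\le(2\theta/c)^{\bar n}+2(4\alpha)^{\bar n}e^{-c\theta m}\le2 .$$

*Case 3: $q<q_0:=\sqrt{1-\theta_0^2}$.* Set $\delta_0=\theta_0^2/8$. The series for $Z_q$ gives $Z_q-1\le(q/q_0)^2(Z_{q_0}-1)$. By eq. (8),
$$Z_q^m\le\exp(C_TK^2q^2n/\alpha). \tag{9}$$

Let $m_j$ be the squared $L^2$ norm of the component of $F\psi$ of Hermite degree $j$ in $u$. Only odd degrees occur, so
$$0\le\mathbb E_q\psi\psi'=Z_q^{-1}\sum_jm_jq^j\le q\Big(\theta_0^2m_1+q_0^2\sum_jm_j\Big).$$
As $d\to0$ we have $F\psi\to\psi$ in $L^2$. Thus $\sum_jm_j\to\nu$, and
$$m_1\to\mathbb E\big(\rho-\sqrt{2/\pi}\,|\xi|\big)^2=\frac2\pi-\frac4{\pi^2}<\frac\nu2 .$$
It follows that $\mathbb E_q\psi\psi'\le(1-3\delta_0)\nu q$ for small $d$. On $\mathcal T$ this yields
$$|r|\le(1-2\delta_0)q+2\,\big|\langle\boldsymbol\psi,\boldsymbol\psi'\rangle/m-\mathbb E_q\psi\psi'\big| .$$

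Because $FF'/Z_q\le T^2$, the variables $\psi_i\psi_i'$ have sub-exponential norm at most $C_T$ under $\mathbb P_q$. Bernstein's inequality gives
$$\mathbb P_q(|r|>s,\ \mathcal T)\le2e^{-c_Tms^2}\qquad\text{for }(1-\delta_0)q\le s\le1. \tag{10}$$

We now split $I_q$ into two parts. On $\{|r|\le(1-\delta_0)q\}$,
$$\frac{1-q^2}{1-r^2}\le1-\delta_0q^2 .$$
For large $\alpha$, the resulting factor $e^{-\delta_0q^2n/3}$ cancels eq. (9), so this part is at most $1$.

On $\{|r|>(1-\delta_0)q\}\cap\mathcal T$ we have $q^2\le2r^2$. Eq. (7) also gives $-\log(1-r^2)\le2r^2\log(2\alpha)$. For large $\alpha$, the integrand, including the factor $Z_q^m$, is then at most
$$\exp\big(r^2n(1+\log2\alpha)\big)\le\exp(c_Tmr^2/2),$$
with $c_T$ as in eq. (10). Integrating the tail bound (10) shows that this part is at most $3$. ∎

### D. Completion of the Proof

Let $\mathcal G$ be the set of matrices that are good at some $\sigma$. It is semialgebraic, hence measurable. Lemma 1 gives $\mathbb E[Y\mathbf 1_{\mathcal G}]\to1$. By Cauchy–Schwarz and Lemma 2, $\mathbb P(\mathcal G)$ is at least a constant times $n^{-1/2}$.

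Gaussian concentration in the Frobenius norm states that
$$\mathbb P(\mathcal G)\,\mathbb P\big(\operatorname{dist}(A,\mathcal G)\ge s\big)\le e^{-s^2/4}.$$
So w.h.p. there is a matrix $A^\circ$, good at some $\sigma$, with $\|A-A^\circ\|_F\le n^{1/4}$.

Put $z^*=\rho\sigma$. Let $\|h\|\le R$ and $z=z^*+dh$, so that $\|z\|\le1$, and let $s=\operatorname{sgn}(Az)$. Define $s_i^\circ=\operatorname{sgn}((A^\circ z)_i)$ if $|(A^\circ z)_i|>d$, and $s_i^\circ=s_i$ otherwise. The vectors $s$ and $s^\circ$ differ in at most $\sqrt n/d^2$ coordinates.

We have $\|A\|=O(\sqrt n)$ and $\|y\|_\infty=O(\sqrt{\log n})$ w.h.p. Hence the vectors $\rho A\sigma-|Ax|\odot s$ and $\rho A^\circ\sigma-|A^\circ x|\odot s^\circ$ have norm $O(\sqrt n)$ and differ by $o(\sqrt n)$. Uniformly in $h$, this gives
$$\|\Gamma(A,\sigma,s)-\Gamma(A^\circ,\sigma,s^\circ)\|=o(1).$$
Finally, $\|(H-I)h\|\le3R/\sqrt\alpha\le\epsilon/4$. Eq. (5) and the goodness of $A^\circ$ now give eq. (3). ∎

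## Appendix II: Proof of Theorem 2

Put $q_t=z_t-z_{t-1}$ with $q_0=0$, and let
$$\Delta_t=w_{t+1}-w_t=q_{t+1}+\beta(q_{t+1}-q_t).$$
The update rule gives
$$\eta\nabla\ell(w_t)=\beta q_t-q_{t+1}=-(1-\beta)\Delta_t-\beta^2(q_{t+1}-q_t).$$
Substitute this into eq. (2) at the pair $(w_{t+1},w_t)$. For $\mathcal E_t=\ell(w_t)+\frac{\beta^2}{2\eta}\|q_t\|^2$, we obtain
$$\mathcal E_{t+1}\le\mathcal E_t-\Big(\frac{1-\beta}\eta-\frac L2\Big)\|\Delta_t\|^2-\frac{\beta^2(1+2\beta)}{2\eta}\|q_{t+1}-q_t\|^2 .$$
Since $\ell$ is coercive, $w_t$ is bounded, and hence so is $z_t$.

If $\beta=0$, the inequality gives $q_{t+1}=\Delta_t\to0$. If $\beta>0$, it gives $q_{t+1}-q_t\to0$. Then $jq_t=z_{t+j}-z_t+o(1)$ for each fixed $j$, and boundedness again forces $q_t\to0$. In both cases, $\Delta_t\to0$ and $\nabla\ell(w_t)\to0$.

By eq. (1), the vectors $\phi_t=Hw_t-\nabla\ell(w_t)$ lie in a finite set. Their increments tend to zero, so they are eventually equal to a constant $\phi$. Hence $w_t$ and $z_t$ converge to $z_\infty=H^{-1}\phi$. The subdifferential of the convex function $\frac1m\sum_iy_i|a_i^\top z|$ has a closed graph, so it contains $\phi=Hz_\infty$ at $z_\infty$. Thus $z_\infty$ is Clarke critical.

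For large $t$, the sequence $z_t-z_\infty$ satisfies a homogeneous linear recurrence with constant coefficients. It tends to zero, so it does so geometrically. The function values follow because $\ell$ is locally Lipschitz. ∎

## Appendix III: Proof of Theorem 3

We build a three-dimensional pattern on which the scheme, started from rest, approaches an attracting cycle. We then transfer this orbit by Theorem 1.

*Step 1: linear response.* Feed the scheme with $\lambda h_t-\phi_t$ in place of the gradient at $h_t$. For $\lambda$ near $1$, the companion matrices converge to a matrix of spectral radius less than one. Hence, for some $r<1$,
$$h_t=p_t(\lambda)h_0+\sum_{s<t}\kappa_{t,s}(\lambda)\phi_s,\qquad |p_t(\lambda)|\le Cr^t,\quad|\kappa_{t,s}(\lambda)|\le Cr^{t-s}. \tag{11}$$
Since $\eta_{t,0}\ne0$, the polynomial $p_t$ has degree exactly $t$, and $\kappa_{t+1,t}=\eta_{t,0}\ne0$.

Identify $\mathbb R^2$ with $\mathbb C$. For $\lambda=1$ and $\phi_t=e^{\mathrm i\omega t}$, the response $u_t$ satisfies
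$$u_t-\Theta e^{\mathrm i\omega t}\to0,\qquad \Theta=\frac{Q(e^{-\mathrm i\omega})}{(P+Q)(e^{-\mathrm i\omega})}=1-\mathrm i\gamma\omega+O(\omega^2).$$
Indeed, the difference obeys the same stable recursion with an additive term that tends to zero. As $|\gamma|<\frac12$ and $P\not\equiv0$, we can fix $\omega=\pi/J$, with $J$ a large integer, such that
$$\Theta\notin\{0,1\},\qquad|\arg\Theta|<\omega/2 .$$

*Step 2: the cycle.* The support function of the regular $2J$-gon is a sum of convex ridge functions:
$$g(u)=\max_j\langle e^{\mathrm ij\omega},u\rangle=\tfrac12\sum_{j=1}^J\big|\langle e^{\mathrm ij\omega}-e^{\mathrm i(j-1)\omega},u\rangle\big| .$$
Its gradient equals $e^{\mathrm ij\omega}$ on the sector $|\arg u-j\omega|<\omega/2$.

Start from $u_0=1$. By Step 1, there is $t_0$ such that for $t\ge t_0$ the point $u_t$ lies in sector $t$ with a uniform margin. For these $t$ we have $\phi_t=\nabla g(u_t)$.

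Perturb $\phi_0,\dots,\phi_{t_0-2}$ successively so that $u_1,\dots,u_{t_0-1}$ avoid the sector boundaries. This is possible because $\kappa_{t+1,t}\ne0$. By eq. (11), small perturbations preserve the later margins and the limit cycle. The mismatch
$$\chi_t=\phi_t-\nabla g(u_t)$$
is now defined for all $t$, and it vanishes for $t\ge t_0$.

*Step 3: starting from rest.* A third coordinate $\tau$ will act as a clock that supplies the missing forces $\chi_t$. The polynomials $p_t$ have distinct degrees. We can therefore choose $\lambda<1$, close to $1$, such that the numbers $p_t=p_t(\lambda)$ are distinct and nonzero. Since $p_t\to0$, there is $\delta>0$ with $|p_t-p_s|\ge2\delta$ whenever $s<t_0$ and $t\ne s$. Define the pattern
$$f(u,\tau)=\tfrac12|u|^2+\tfrac\lambda2\tau^2-g(u)-\sum_{s<t_0}\Big[\big(\tau+\langle\chi_s,u\rangle-M(p_s-\delta)\big)_++\big(\tau-\langle\chi_s,u\rangle-M(p_s+\delta)\big)_+\Big].$$

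Run the scheme on $f$ from $(u_0,M)$. The hinges exert a force in $[0,2t_0]$ on the clock. By eq. (11), $\tau_t=Mp_t+O(1)$, uniformly in $t$ and $M$.

For large $M$, induction shows that the planar coordinate is the bounded sequence $u_t$ of Step 2. Indeed, suppose this holds up to time $t$. Then every hinge argument at time $t$ has absolute value at least $M\delta/2$. For $s\ne t$, the two hinges of pair $s$ are both active or both inactive, so their planar forces cancel. For $s=t$, only the first is active. The planar gradient is therefore
$$u_t-\nabla g(u_t)-\chi_t=u_t-\phi_t,$$
which completes the induction.

Fix such an $M$. The orbit $\bar h_t=(u_t,\tau_t)$ is bounded and stays at distance at least some $2r_0>0$ from every kink of $f$.

*Step 4: transfer.* Extend $f$ to $\mathbb R^n$ as in Section II. Near each $\bar h_t$ it is quadratic, with a Hessian $D$ that equals the identity except for the eigenvalue $\lambda$ in the clock direction.

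Apply Theorem 1 with $R=\sup_t\|\bar h_t\|+r_0$ and a small $\epsilon$. Write $w_t=z^*+d(\bar h_t+\Delta_t)$. Whenever $\|\Delta_t\|\le r_0$, eq. (3) gives
$$d^{-1}\nabla\ell(w_t)=\nabla f(\bar h_t)+D\Delta_t+O(\epsilon). \tag{12}$$

Because $\sum_j\mu_{t,j}=1$, the rescaled iterates follow the same scheme, with the left hand side of eq. (12) as their gradient. Apply eq. (11) on each of the two eigenspaces of $D$. If $\|\Delta_s\|\le r_0$ for all $s<t$, then
$$\|\Delta_t\|\le C(\|\Delta_0\|+\epsilon),$$
where $C$ does not depend on $t$, $n$ or $\epsilon$. For small $\epsilon$ and $\|\Delta_0\|\le\epsilon$, induction gives $\|\Delta_t\|\le2C\epsilon\le r_0$ for all $t$.

On the model orbit,
$$|u_{t+1}-u_t|\to|\Theta|\,|e^{\mathrm i\omega}-1|>0,\qquad |u_t-\phi_t|\to|\Theta-1|>0 .$$
For small enough $\epsilon$, the true steps and gradients therefore eventually have norm at least a constant times $d=K/\alpha$. Since $z^*$ and $\bar h_t$ are orthogonal to $x$, we also have $|x^\top w_t|\le dr_0$. These conclusions hold for every $w_0$ in the ball of radius $d\epsilon$ around $z^*+d\bar h_0$.

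Finally, the right hand side of eq. (12) is bounded independently of $\alpha$. Multiplying it by $L^{-1}$ or $H^{-1}$ changes it by $O(\alpha^{-1/2})$, which is absorbed in the $O(\epsilon)$ term once $\alpha_0$ is large. ∎

## References

[1] Y. Zhou, H. Zhang, and Y. Liang, "Geometrical properties and accelerated gradient solvers of non-convex phase retrieval," in *Allerton Conference on Communication, Control, and Computing*, 2016.

[2] H. Zhang and Y. Liang, "Reshaped Wirtinger flow for solving quadratic systems of equations," in *Advances in Neural Information Processing Systems*, 2016.

[3] H. Xiong, Y. Chi, B. Hu, and W. Zhang, "Analytical convergence regions of accelerated gradient descent in nonconvex optimization under regularity condition," *Automatica*, 2020.

[4] T. Maunu and M. Molina-Fructuoso, "Acceleration and implicit regularization in Gaussian phase retrieval," arXiv:2311.12888, 2023.

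[5] N. Perraudin, P. Balazs, and P. L. Søndergaard, "A fast Griffin-Lim algorithm," in *IEEE WASPAA*, 2013.

[6] R. Nenov, D.-K. Nguyen, P. Balazs, and R. I. Boţ, "Accelerated Griffin-Lim algorithm: A fast and provably converging numerical method for phase retrieval," arXiv:2306.12504, 2023.

[7] R. Xu, M. Soltanolkotabi, J. P. Haldar, W. Unglaub, J. Zusman, A. F. J. Levi, and R. M. Leahy, "Accelerated Wirtinger flow: A fast algorithm for ptychography," arXiv:1806.05546, 2018.

[8] S. K. Zavriev and F. V. Kostyuk, "Heavy-ball method in nonconvex optimization problems," *Computational Mathematics and Modeling*, 1993.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, 2016.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

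[11] D. Pasechnyuk-Vilensky and M. Takáč, "Two answers on heavy-ball dynamics," arXiv:2610.09912, 2026.

[12] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584, 2026.

[13] P. Wang, M. Díaz, and L. Jiang, "Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization," arXiv:2611.01384, 2026.

[14] A. Maillard, T. Bonnaire, and G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval," arXiv:2602.17779, 2026.

[15] W. M. Czarnecki, S. Osindero, R. Pascanu, and M. Jaderberg, "A deep neural network's loss surface contains every low-dimensional pattern," arXiv:1912.07559, 2019.

[16] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *IEEE FOCS*, 2008.

[17] A. M. Frieze, "On the independence number of random graphs," *Discrete Mathematics*, 1990.
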